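# Where CHIP, Strong CHIP, and Linear Regularity Differ in Euclidean Space, and by How Much

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Borwein, and Tseng showed by examples in $\mathbb R^4$ that CHIP, strong CHIP, and bounded linear regularity are different properties of convex cones. We study where, and how badly, the two stronger properties can fail for a finite collection of closed convex sets with CHIP in Euclidean space.

Local linear regularity can fail only on a closed nowhere dense subset of the relative boundary of the intersection. For every prescribed intersection that is compact, and for collections of cones with a prescribed pointed intersection, we characterize the possible pairs of failure sets. Each pair can be attained together with any concave non-Lipschitz error bound. We also construct nice cones in $\mathbb R^4$ that fail to be linearly regular with the span of a circular face along any given nonempty closed nowhere dense set of boundary rays, with a prescribed two-sided error rate.

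*Keywords:* CHIP, error bound, extreme normal, linear regularity, nice cone, strong CHIP

*Mathematics Subject Classification:* Primary 90C25; Secondary 52A20, 49J53

## 1. Introduction

Let $\mathcal C=\{C_1,\dots,C_m\}$ be a collection of closed convex sets in a Euclidean space $X$, and let $x$ belong to $C:=\bigcap_iC_i$. We compare three conditions.

**"linear regularity at $x$"** There is $\kappa>0$ such that
$$d(z,C)\le\kappa\max_i d(z,C_i)\quad\text{for all $z$ near $x$.}$$

**"strong CHIP at $x$"** $\quad N_C(x)=\sum_iN_{C_i}(x)$.

**"CHIP at $x$"** $\quad T_C(x)=\bigcap_iT_{C_i}(x)$.

Each condition implies the next. Imposed at every point of $C$, they become bounded linear regularity, strong CHIP, and CHIP. These govern error bounds, multiplier rules, and the speed of projection methods; see [2]. Define the *exceptional sets*
$$S(\mathcal C):=\{x\in C:\text{strong CHIP fails at }x\},$$
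$$R(\mathcal C):=\{x\in C:\text{linear regularity fails at }x\}.$$
Then $R(\mathcal C)$ is closed and contains $S(\mathcal C)$.

Bauschke, Borwein, and Tseng [3] proved that two cones with CHIP in $\mathbb R^4$ can have $S(\mathcal C)=\emptyset\ne R(\mathcal C)$, that they can have $S(\mathcal C)\neq\emptyset$, and that neither happens in $\mathbb R^3$. This leaves three questions. Which intersections admit such examples? Which exceptional sets occur? What error bound remains on them?

*Our goal is to replace the individual counterexamples by a classification.*

For collections with CHIP, Sections 3–6 contain the following results.

(i) The set $R(\mathcal C)$ is always a nowhere dense subset of the relative boundary of $C$ (Theorem 3.1).

(ii) For each compact convex $C$ with $1\le\dim C<\dim X$, we determine all pairs $(S(\mathcal C),R(\mathcal C))$. Every pair is attained by one convex set and the affine hull of $C$. Any concave non-Lipschitz error bound can be made sharp at all points of $R(\mathcal C)$ (Theorem 4.1). The analogue holds for cones with pointed intersection (Corollary 4.3).

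(iii) For $C$ as in (ii), CHIP forces strong CHIP exactly when every extreme normal of $C$ is exposed (Corollary 4.2).

(iv) If $C$ is moreover strictly convex, then every closed nowhere dense subset of its relative boundary occurs as $R(\mathcal C)$ (Theorem 5.1). If $C$ is also planar, the sets $S(\mathcal C)$ that can accompany it are exactly its subsets that consist of corners and in which every nonempty subset has a point isolated from one side (Corollary 5.2). In $\mathbb R^5$, the set $S(\mathcal C)$ need not be Borel (Example 5.4).

(v) When the intersection is a Lorentz cone of dimension at least 3, the prescribed error rate can be attained at all small scales by a nice cone and a hyperplane (Theorem 6.1).

Several earlier results are close to these. As reported in [3], Bakan had established the existence of cones in $\mathbb R^4$ with strong CHIP but without regularity. Bakan, Deutsch, and Li [1] and Ng and Yang [11] characterized linear regularity by strong CHIP together with a uniform form of Jameson's property (G) [5]. Proposition 2.4(iv) is the local version of their criterion and is not new.

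Later separations concern a cone and the span of one of its faces. Roshchina and Tunçel [13] found a tangentially exposed cone in $\mathbb R^4$ that is not nice. Lourenço, Roshchina, and Saunderson [10] found a nice cone in $\mathbb R^4$ that is not amenable. Theorem 6.1 strengthens the second result by prescribing both the exceptional set and the error bound. Non-Hölder error bounds are known for the exponential cone [8]. That cone is three-dimensional, so by [3, Theorem 5.1] its non-Lipschitz bounds relative to a subspace come with a failure of CHIP.

Our examples are built from perspective functions, which are also used to study error bounds in [15]. The connection between nonpolyhedral sets and unbounded convex functions goes back to Gale, Klee, and Rockafellar [4]. We know of no earlier description of the exceptional sets.

Notation follows [12]. We write $\operatorname{ri}$, $\operatorname{rbd}$, and $\operatorname{ext}$ for the relative interior, relative boundary, and set of extreme points. The support function of $A$ is $\sigma_A$, the projection onto $A$ is $P_A$, and the negative polar cone of $A$ is $A^\ominus$.

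## 2. A tool box

In this section,
$$\boxed{\mathcal C=\{C_1,\dots,C_m\}\text{ consists of closed convex sets in }X,\text{ and }C:=\textstyle\bigcap_iC_i\neq\emptyset.}$$

### Error bounds

**Definition 2.1.** An *error function* is a concave increasing homeomorphism $\varphi$ of $[0,1]$ such that $\varphi(t)/t\to+\infty$ as $t\downarrow0$. For $x\in C$ and $r,\epsilon>0$, put
$$\omega_{x,r}(\epsilon):=\sup\{d(z,C):\|z-x\|\le r,\ \max_id(z,C_i)\le\epsilon\}.$$
We call $\varphi$ *sharp at $x$* if, for all small $r>0$,
$$0<\limsup_{\epsilon\downarrow0}\ \omega_{x,r}(\epsilon)/\varphi(\epsilon)<+\infty.$$
We call it *exact at $x$* if, in addition, the corresponding lower limits are positive.

**Remark 2.2.** The function $\omega_{x,r}$ is a local form of the best consistent error bound function of Liu and Lourenço [9]. If $\varphi$ is sharp at $x$, then $x\in R(\mathcal C)$. Near $0$, an error function may be a multiple of $t^\alpha$ with $0<\alpha<1$, of $t\log(1/t)$, or of $1/\log(1/t)$.

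Concavity gives $t\le\varphi(t)$, and $\varphi(ct)\le c\varphi(t)$ for $c\ge1$ and $ct\le1$. It also shows that
$$g(\delta):=\delta/\varphi^{-1}(\delta)\quad(0<\delta\le1),\qquad g(0):=+\infty,\tag{1}$$
is a continuous nonincreasing map from $[0,1]$ to $[1,+\infty]$.

### The cost of a normal vector

**Definition 2.3.** For $x\in C$ and $u\in N_C(x)$, the *cost* of $u$ is
$$\lambda(u):=\inf\Big\{\sum_i\|u_i\|:u=\sum_iu_i,\ u_i\in N_{C_i}(x)\Big\}\in[0,+\infty].$$

**Proposition 2.4.**

(i) *The value $\lambda(u)$ is the same for all $x\in C$ with $u\in N_C(x)$.*

(ii) *On $N_C(x)$, the cost is sublinear, and it is finite exactly on $\sum_iN_{C_i}(x)$.*

(iii) *If $x_j\to x$ in $C$, $u_j\in N_C(x_j)$, and $u_j\to u$, then $\lambda(u)\le\liminf_j\lambda(u_j)$.*

(iv) *$\mathcal C$ is linearly regular at $\bar x$ if and only if there is $\kappa$ such that $\lambda\le\kappa\|\cdot\|$ on $N_C(x)$ for all $x\in C$ near $\bar x$.*

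*Proof.* (i): Let $u=\sum_iu_i$ with $u_i\in N_{C_i}(x)$, and let $u\in N_C(x')$. The numbers $\langle u_i,x'-x\rangle$ are nonpositive and their sum is $0$. Hence they all vanish, and $u_i\in N_{C_i}(x')$.

(ii): This is immediate from the definition.

(iii): Bounded decompositions of the $u_j$ have convergent subsequences, and normal cone mappings have closed graphs.

(iv): Suppose $d(\cdot,C)\le\kappa\sum_id(\cdot,C_i)$ on an open set containing $x\in C$. Both sides vanish at $x$, so
$$\partial d(\cdot,C)(x)\subseteq\kappa\sum_i\partial d(\cdot,C_i)(x).$$
The subdifferential of a distance function at a point of the set consists of the normals of norm at most $1$. Thus $\lambda\le m\kappa\|\cdot\|$ on $N_C(x)$.

Conversely, let $z$ be near $\bar x$. Then $x:=P_Cz$ is near $\bar x$, and $u:=z-x\in N_C(x)$. Every decomposition of $u$ at $x$ gives
$$\|u\|^2=\sum_i\langle u_i,z-x\rangle\le\sum_i\|u_i\|\,d(z,C_i).$$
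Hence $d(z,C)=\|u\|\le\kappa\max_id(z,C_i)$. □

### Extreme normals

In this subsection we translate the sets so that $0\in\operatorname{ri}C$, and we put $Y:=\operatorname{span}C$.

**Definition 2.5.** Let
$$B:=\{v\in Y:\sigma_C(v)\le1\},\qquad B(x):=\{v\in B:\langle v,x\rangle=1\}\quad(x\in C).$$
For $A\subseteq B$, let
$$F(A):=\{x\in C:B(x)\cap A\ne\emptyset\}.$$
When $C$ is compact and $\dim C\geq1$, the elements of $E:=\operatorname{ext}B$ are called the *extreme normals* of $C$. An extreme normal $v$ is *exposed* if $B(x)=\{v\}$ for some $x\in C$.

Up to scaling, these are the classical notions of [14, Section 2.2]. The set $B$ is compact and convex. Its support function $\gamma:=\sigma_B$, considered on $Y$, is the gauge of $C$.

If $x\in\operatorname{ri}C$, then $B(x)=\emptyset$ and $N_C(x)=Y^\perp$. If $x\in\operatorname{rbd}C$, then $B(x)=\partial\gamma(x)$ is a nonempty face of $B$, and
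$$N_C(x)=Y^\perp+\mathbb R_+B(x).\tag{2}$$

**Proposition 2.6.**

(i) *$\mathcal C$ has CHIP if and only if $\lambda$ is finite on $Y^\perp$ and on $\operatorname{ri}B(x)$ for every $x\in\operatorname{rbd}C$.*

*If $\mathcal C$ has CHIP and $\bar x\in C$, then:*

(ii) *$\bar x\in S(\mathcal C)$ if and only if $\lambda(v)=+\infty$ for some $v\in\operatorname{ext}B(\bar x)$.*

(iii) *$\bar x\in R(\mathcal C)$ if and only if $\lambda$ is unbounded on $\bigcup_{x\in C\cap V}\operatorname{ext}B(x)$ for every neighbourhood $V$ of $\bar x$.*

*Proof.* (i): By polarity, CHIP at $x$ says that the convex cone $\sum_iN_{C_i}(x)$ is dense in $N_C(x)$. Equivalently, this cone contains $\operatorname{ri}N_C(x)$. That relative interior is $Y^\perp$ for $x\in\operatorname{ri}C$, and it is $Y^\perp+(0,+\infty)\operatorname{ri}B(x)$ otherwise. Now apply Proposition 2.4(i) and (ii).

(ii) and (iii): A finite sublinear function on $Y^\perp$ is bounded by $\kappa_0\|\cdot\|$ for some $\kappa_0$. Let $x\in\operatorname{rbd}C$ and write $u\in N_C(x)$ as $u_0+tv$ according to (2). Then $\|u_0\|\le\|u\|$ and $t=\langle u,x\rangle\le\|u\|\|x\|$. Since $B(x)$ is the convex hull of its extreme points,
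$$\lambda(u)\le\kappa_0\|u\|+\|u\|\|x\|\,\lambda(v),\qquad\lambda(v)\le\max_j\lambda(v_j)$$
for finitely many $v_j\in\operatorname{ext}B(x)$. Both assertions follow from Proposition 2.4 and the boundedness of $B$. □

The next statement is a variant of Choquet's lemma that slices form a neighbourhood base at an extreme point. It also controls the direction of the slice.

**Proposition 2.7.** *Suppose $x\in\operatorname{rbd}C$ and $v\in\operatorname{ext}B(x)$. Let $G$ be relatively open in $B$, with $v\in G$ and $0\notin G$. For each $\eta\in(0,1]$ there are $y\in\operatorname{rbd}C$ and $\delta\in(0,\eta)$ such that $\|y-x\|<\eta$ and*
$$\{w\in B:\langle w,y\rangle>1-\delta\}\subseteq G.$$

*Proof.* The set $Q:=\operatorname{conv}(B\setminus G)$ is compact and nonempty. It does not contain $v$, because $v$ is extreme in $B$. Choose $a\in Y$ with $\langle v,a\rangle>\sigma_Q(a)$. For $t>0$,
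$$\sigma_Q(x+ta)\le1+t\sigma_Q(a)<\langle v,x+ta\rangle\le\gamma(x+ta).$$
For small $t$, the point $y:=(x+ta)/\gamma(x+ta)$ lies in $\operatorname{rbd}C$, is within $\eta$ of $x$, and satisfies $\sigma_Q(y)<1$. Take $0<\delta<\min\{\eta,1-\sigma_Q(y)\}$. □

### Conification

For $A\subseteq X$, put $\widehat A:=\{(tx,t):x\in A,\ t\ge0\}$. In particular, $\widehat\emptyset=\emptyset$.

**Proposition 2.8.** *Suppose $C$ is compact and $\dim C\ge1$. Let $\mathcal K=\{K_1,\dots,K_m\}$ be closed convex cones in $X\times\mathbb R$ with intersection $\widehat C$, and suppose $C_i=\{z:(z,1)\in K_i\}$. Then:*

(i) *For $x\in C$ and $t>0$, each of the three properties holds for $\mathcal K$ at $(tx,t)$ if and only if it holds for $\mathcal C$ at $x$. The same is true of sharpness and of exactness of an error function.*

(ii) *$\mathcal K$ has CHIP if and only if $\mathcal C$ does. Moreover, $S(\mathcal K)=\widehat{S(\mathcal C)}$ and $R(\mathcal K)=\widehat{R(\mathcal C)}$.*

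*Proof.* (i): The map $(z,t)\mapsto(tz,t)$ is a diffeomorphism of $X\times(0,+\infty)$. It carries $C_i\times(0,+\infty)$ onto the part of $K_i$ where $t>0$, and likewise for the intersections. Tangent cones are transformed by its derivative, and normal cones by the inverse adjoint. Near a common point of the sets, distances change by bounded factors. Such factors do not affect sharpness or exactness, by Remark 2.2.

(ii): Only the origin remains. CHIP holds there trivially.

Strong CHIP at $0$ says that the cost for $\mathcal K$ is finite on $\widehat C^\ominus$. By Proposition 2.4(i), this implies strong CHIP everywhere. Conversely, assume strong CHIP at all nonzero points of $\widehat C$. Every boundary vector of $\widehat C^\ominus$ is normal to $\widehat C$ at such a point, so it has finite cost. The cone $\widehat C^\ominus$ has nonempty interior and is neither a half-space nor the whole space. It is therefore the convex hull of its boundary [12, Theorem 18.4], and strong CHIP holds at $0$.

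By homogeneity, linear regularity at $0$ implies linear regularity everywhere. Conversely, assume linear regularity at all nonzero points of $\widehat C$. Then each point of the unit sphere has a neighbourhood on which a linear error bound holds; outside $\widehat C$ this follows from continuity. Compactness and homogeneity give a global bound. □

## 3. CHIP ⇒ linear regularity off a nowhere dense set

No boundedness is assumed in this section.

**Theorem 3.1.** *Suppose a finite collection $\mathcal C$ of closed convex sets in $X$ has CHIP and nonempty intersection $C$. Then $R(\mathcal C)$, and hence $S(\mathcal C)$, is a subset of $\operatorname{rbd}C$ that is nowhere dense in $\operatorname{rbd}C$.*

*Proof.* Assume $0\in\operatorname{ri}C$. Proposition 2.6(iii) gives $R(\mathcal C)\subseteq\operatorname{rbd}C$. Define
$$A_k:=\{x\in\operatorname{rbd}C:\lambda(v)\le k\text{ for some }v\in B(x)\}.$$
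These sets are closed, by Proposition 2.4(iii) and compactness of $B$. They cover $\operatorname{rbd}C$, by Proposition 2.6(i). Let $W_k$ be the interior of $A_k$ relative to $\operatorname{rbd}C$. By Baire's theorem, $\bigcup_kW_k$ is dense in $\operatorname{rbd}C$.

**Claim.** $\lambda\le k$ on $B(x)$ for every $x\in W_k$.

By [12, Theorem 25.6], $B(x)=\partial\gamma(x)$ is the convex hull of the limits of sequences $\nabla\gamma(x_j)$, where $x_j\to x$ and $\gamma$ is differentiable at $x_j$. Since $\gamma$ is positively homogeneous, we may replace $x_j$ by $x_j/\gamma(x_j)$. Then eventually $x_j\in W_k$ and $B(x_j)=\{\nabla\gamma(x_j)\}$, so $\lambda(\nabla\gamma(x_j))\le k$. Proposition 2.4(iii) and convexity prove the claim.

By the claim and Proposition 2.6(iii), $R(\mathcal C)$ misses the dense open set $\bigcup_kW_k$. □

**Remark 3.2.** If $C$ is a point, a segment, or a ray, then $\operatorname{rbd}C$ is finite, so CHIP gives $R(\mathcal C)=\emptyset$. If $C$ has nonempty interior, then $R(\mathcal C)=\emptyset$ by the standard constraint qualification [2]. Thus the dimension assumption in the next section excludes only cases in which nothing can fail.

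## 4. Prescribing the exceptional sets

Here and in Section 5,
$$\boxed{C\subseteq X\text{ is compact and convex},\quad0\in\operatorname{ri}C,\quad1\le\dim C<\dim X.}$$
We use $Y$, $B$, $E$, $F$, and $\gamma$ from Section 2. Note that $E\subseteq\operatorname{rbd}B=\{v\in Y:\sigma_C(v)=1\}$, and that every point of $\operatorname{rbd}B$ belongs to some $B(x)$.

**Theorem 4.1.** *For subsets $S$ and $R$ of $C$, the following are equivalent.*

(i) *Some finite collection $\mathcal C$ of closed convex sets has intersection $C$, has CHIP, and satisfies $S(\mathcal C)=S$ and $R(\mathcal C)=R$.*

(ii) *There are relatively open subsets $O_1\supseteq O_2\supseteq\cdots$ of $E$ such that $Z:=\bigcap_kO_k$ contains no exposed normal and*
$$S=F(Z),\qquad R=\bigcap_k\operatorname{cl}F(O_k).$$

(iii) *For every error function $\varphi$, there is a closed convex set $K$ such that $\{K,Y\}$ is a collection as in* (i) *and $\varphi$ is sharp at every point of $R$.*

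We call $(S,R)$ *admissible* when these conditions hold.

*Proof.* "(iii)⇒(i)" is clear.

"(i)⇒(ii)": By Proposition 2.4(iii) and compactness of $C$, the cost is lower semicontinuous on $\operatorname{rbd}B$. Hence $O_k:=\{v\in E:\lambda(v)>k\}$ is open in $E$. Exposed normals have finite cost by Proposition 2.6(i). Since $\operatorname{ext}B(x)=E\cap B(x)$, the two formulas are Proposition 2.6(ii) and (iii).

"(ii)⇒(iii)": It suffices to work in $X=Y\times\mathbb R$. Indeed, enlarging the ambient space adds the same orthogonal complement to all normal cones, and it changes $\omega_{x,r}(\epsilon)$ by at most $\epsilon$. We identify $Y$ with $Y\times\{0\}$. Let $g$ be as in (1).

Choose relatively open sets $G_k'\subseteq B$ with $G_k'\cap E=O_k$. Let $D_k$ consist of $0$ and the midpoints of all segments in $B$ of length at least $1/k$. The sets $D_k$ are compact and increase to $B\setminus E$. Therefore
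$$G_k:=(G_1'\cap\dots\cap G_k')\setminus D_k$$
is a decreasing sequence of relatively open subsets of $B$ with
$$0\notin G_k,\qquad G_k\cap E=O_k,\qquad\textstyle\bigcap_kG_k=Z.$$

Suppose $R\ne\emptyset$. Choose a sequence $(a_k)$ in $R$ having every point of $R$ as a cluster point. Since $a_k\in\operatorname{cl}F(O_k)$, Proposition 2.7 provides $y_k\in\operatorname{rbd}C$ and $\delta_k\in(0,1/k)$ with
$$\|y_k-a_k\|<2/k,\qquad Q_k:=\{v\in B:\langle v,y_k\rangle>1-\delta_k\}\subseteq G_k.$$
Pick a strictly increasing sequence of reals $M_k\ge\max\{k,g(\delta_k)\}$. If $R=\emptyset$, simply take $M_k:=k$.

With the convention $\sup\emptyset=0$, define
$$\psi(v):=\min\Big\{\sup\{M_k:v\in G_k\},\ g\big(1-\sigma_C(v)\big)\Big\}\qquad(v\in B),$$
$$K:=\{(x,s)\in Y\times\mathbb R_+:\langle v,x\rangle-s\psi(v)\le1\text{ for all }v\in B\setminus Z\}.$$
The function $\psi$ is nonnegative and lower semicontinuous. It vanishes at $0$ and is infinite exactly on $Z$. For $v\in E$,
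$$\psi(v)\ge M_k\iff v\in O_k.\tag{3}$$
The set $K$ is closed and convex. Since $B\setminus Z$ is dense in $B$, we have $K\cap Y=C$. Let $\lambda$ be the cost for $\{K,Y\}$.

**Claim 1.** $\lambda(v)\le\|v\|+2\psi(v)$ for $v\in\operatorname{rbd}B$, and $\lambda(v)\ge\psi(v)$ for $v\in E$.

Let $v\in B(x)$. The decompositions of $(v,0)$ at $x$ have the form $(v,-r)+(0,r)$, where $(v,-r)\in N_K(x,0)$. This membership says that $(v,-r)$ belongs to the polar set
$$K^\circ:=\{p:\langle p,z\rangle\le1\text{ for all }z\in K\}.$$
If $\psi(v)$ is finite, then $r=\psi(v)$ is allowed. This proves the first inequality.

The set $K$ is the polar of $P:=\{(w,-r):w\in B,\ \psi(w)\le r<+\infty\}$, and $0\in P$. Hence $K^\circ=\operatorname{cl}\operatorname{conv}P$. Let $v\in E$ and $(v,-r)\in K^\circ$. By Carathéodory's theorem,
$$(v,-r)=\lim_j\sum_{i=1}^{\dim Y+2}\theta_{ij}(w_{ij},-r_{ij}),$$
where the sums are convex combinations of points of $P$. Passing to a subsequence, assume $\theta_{ij}\to\theta_i$ and $w_{ij}\to w_i$. Because $v$ is extreme, $w_i=v$ whenever $\theta_i>0$. All $r_{ij}$ are nonnegative, so
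$$r\ge\sum_{\theta_i>0}\theta_i\liminf_j\psi(w_{ij})\ge\psi(v).$$
This proves the second inequality.

**Claim 2.** $\{K,Y\}$ has CHIP, and its exceptional sets are $S$ and $R$.

The cost is finite on $Y^\perp$, which is the normal cone of $Y$. Let $x\in\operatorname{rbd}C$. If $B(x)$ is a singleton, then its element is exposed. Otherwise $\operatorname{ri}B(x)$ contains no extreme point. In both cases $\operatorname{ri}B(x)$ misses $Z$. Claim 1 and Proposition 2.6(i) give CHIP. Claim 1, (3), and Proposition 2.6(ii) and (iii) identify the exceptional sets.

**Claim 3.** $\omega_{\bar x,r}(\epsilon)=O(\varphi(\epsilon))$ for all $\bar x\in C$ and $r>0$.

Let $\|z-\bar x\|\le r$ and $\max\{d(z,K),d(z,Y)\}\le\epsilon\le1/2$. Write $(x,s):=P_Kz$. Then $\|x-\bar x\|\le r$ and $0\le s\le2\epsilon$. If $s=0$, then $d(z,C)\le\epsilon$.

Otherwise put $\delta:=\varphi(s)$, and choose $v\in B$ with $\langle v,x\rangle=\gamma(x)$. Since $\sigma_C((1-\delta)v)\le1-\delta$, we have $\psi((1-\delta)v)\le g(\delta)=\delta/s$. The constraint of $K$ indexed by $(1-\delta)v$ yields $(1-\delta)\gamma(x)\le1+\delta$, that is,
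$$\gamma(x)-1\le\delta\,(\gamma(x)+1).$$
If $\gamma(x)>1$, then $d(x,C)\le\|x-x/\gamma(x)\|\le(\gamma(x)-1)\max_{c\in C}\|c\|$. In all cases, therefore, $d(x,C)\le c_0\varphi(s)$ for a constant $c_0$ independent of $z$ and $\epsilon$. Thus
$$d(z,C)\le\epsilon+s+c_0\varphi(2\epsilon)\le(3+2c_0)\varphi(\epsilon).$$

**Claim 4.** $\limsup_{\epsilon\downarrow0}\omega_{\bar x,r}(\epsilon)/\varphi(\epsilon)>0$ for all $\bar x\in R$ and $r>0$.

Put $s_k:=\varphi^{-1}(\delta_k)$ and $z_k:=((1+\delta_k)y_k,s_k)$. We check that $z_k\in K$.

If $v\in Q_k\setminus Z$, then $v\in G_k$ and $1-\sigma_C(v)<\delta_k$. Hence $\psi(v)\ge g(\delta_k)=\delta_k/s_k$, and
$$(1+\delta_k)\langle v,y_k\rangle-s_k\psi(v)\le1.$$
If $v\notin Q_k$, then already $(1+\delta_k)\langle v,y_k\rangle\le1-\delta_k^2$. So $z_k\in K$.

We also have $d(z_k,Y)=s_k$. The gauge $\gamma$ is Lipschitz with constant $b:=\max_{v\in B}\|v\|$, so
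$$d(z_k,C)\ge\delta_k/b=\varphi(s_k)/b.$$
Finally, $s_k\to0$ and a subsequence of $(z_k)$ tends to $\bar x$. This proves Claim 4 and the theorem. □

**Corollary 4.2.** *CHIP implies strong CHIP for all finite collections of closed convex sets with intersection $C$ if and only if every extreme normal of $C$ is exposed.*

*Proof.* If all extreme normals are exposed, then $Z=\emptyset$ in Theorem 4.1(ii). If $v\in E$ is not exposed, take $O_k:=\{w\in E:\|w-v\|<1/k\}$. Then $S=F(\{v\})\ne\emptyset$. □

**Corollary 4.3.** *Consider finite collections of closed convex cones in $X\times\mathbb R$ that have CHIP and intersection $\widehat C$. Their pairs of exceptional sets are exactly the pairs $(\widehat S,\widehat R)$ with $(S,R)$ admissible. For any error function $\varphi$, each pair is attained by one cone and the subspace $Y\times\mathbb R$, with $\varphi$ sharp at every nonzero point of $\widehat R$.*

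*Proof.* Necessity follows from Proposition 2.8. For sufficiency, take $K$ from Theorem 4.1(iii) and consider $\operatorname{cl}\widehat K$. Its points $(z,0)$ correspond to recession directions $z$ of $K$. Such a direction in $Y$ is a recession direction of $C$, hence is zero. Thus $\operatorname{cl}\widehat K\cap(Y\times\mathbb R)=\widehat C$, and Proposition 2.8 applies. □

**Remark 4.4.** Up to a linear change of coordinates, every pointed closed convex cone with empty interior and dimension at least 2 is of the form $\widehat C$. So Corollary 4.3 covers all of them.

The construction can be pictured as follows. Above the hyperplane $Y$, the constraint of $C$ with normal $v$ is relaxed at slope $\psi(v)$. An infinite slope destroys strong CHIP, and unbounded slopes destroy linear regularity. CHIP tests only the relative interiors of the sets $B(x)$, so it cannot detect an infinite slope at a nonexposed extreme normal.

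## 5. Strictly convex intersections

We now assume in addition that
$$\boxed{\operatorname{rbd}C\text{ contains no nondegenerate segment.}}$$
Each $v\in E$ then belongs to $B(x)$ for exactly one point $x=:\pi(v)$. The map $\pi:E\to\operatorname{rbd}C$ is onto, and it is continuous by compactness of $C$. Call $x\in\operatorname{rbd}C$ a *corner* if $B(x)$ is not a singleton. An extreme normal $v$ is nonexposed exactly when $\pi(v)$ is a corner.

**Theorem 5.1.** *A pair $(S,R)$ is admissible if and only if:*

(i) *$R$ is a closed nowhere dense subset of $\operatorname{rbd}C$;*

(ii) *$S$ is a set of corners contained in $R$; and*

(iii) *$S=\pi(Z)$ for some $G_\delta$ subset $Z$ of $E$.*

*In particular, $(\emptyset,R)$ is admissible for every $R$ as in* (i).

*Proof.* Necessity follows from Theorems 3.1 and 4.1.

For sufficiency, we may assume $R\ne\emptyset$; otherwise take $O_k=\emptyset$. Write $Z=\bigcap_kV_k$, where the $V_k$ are decreasing and open in $E$. Put
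$$O_k:=\{v\in E:d(\pi(v),R)<1/k\}\cap\big(V_k\cup(E\setminus\pi^{-1}(R))\big).$$
These sets are open in $E$ and decrease to $Z\cap\pi^{-1}(R)=Z$. By (ii), $Z$ contains no exposed normal. Since $\pi$ is onto,
$$\{x\in\operatorname{rbd}C:0<d(x,R)<1/k\}\subseteq\pi(O_k)\subseteq\{x:d(x,R)<1/k\}.$$
The closure of the left-hand set contains $R$, because $R$ is nowhere dense. Hence $\bigcap_k\operatorname{cl}\pi(O_k)=R$, and Theorem 4.1(ii) holds. □

The case $\dim C=2$ corresponds to sets in $\mathbb R^3$ and cones in $\mathbb R^4$, the dimensions of the examples in [3]. Here condition (iii) becomes elementary.

Recall that a set is *scattered* if each of its nonempty subsets has an isolated point. We use the classical fact that a countable subset of Euclidean space is a $G_\delta$ if and only if it is scattered; see [7].

**Corollary 5.2.** *Suppose $\dim C=2$. Then $(S,R)$ is admissible if and only if* (i) *and* (ii) *of Theorem 5.1 hold and every nonempty subset $A$ of $S$ has a point that is isolated in $A$ from at least one side along $\operatorname{rbd}C$.*

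*Proof.* There are countably many corners. For a corner $x$, the set $B(x)$ is a segment. Its endpoints $v^+(x)$ and $v^-(x)$ are the two one-sided limits of the normals at nearby points. Consequently:

(∗) A sequence $(v_j)$ in $E\setminus\{v^\pm(x)\}$ tends to $v^\pm(x)$ if and only if $\pi(v_j)$ tends to $x$ strictly from the side $\pm$.

Assume (i) and (ii). Every $Z\subseteq E$ with $\pi(Z)=S$ is countable, and $E$ is itself a $G_\delta$. So (iii) says that some scattered set $Z\subseteq E$ satisfies $\pi(Z)=S$.

Suppose a nonempty set $A\subseteq S$ has no point isolated from either side. By (∗), whenever $\pi(Z)=S$, the nonempty set $Z\cap\pi^{-1}(A)$ has no isolated point. Thus (iii) fails.

Conversely, suppose the one-sided condition holds. By transfinite recursion, enumerate $S$ as $(x_\alpha)$ so that $x_\alpha$ is isolated in $\{x_\beta:\beta\ge\alpha\}$ from a side $\tau_\alpha\in\{+,-\}$. Let $Z$ consist of the normals $v^{\tau_\alpha}(x_\alpha)$. In any nonempty subset of $Z$, the element of least index is isolated, by (∗). Hence $Z$ is scattered and (iii) holds. □

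**Example 5.3.** Fix $\epsilon>0$. Let $R$ be a Cantor set in the unit circle, of length greater than $2\pi-\epsilon$, whose complementary arcs are shorter than $\pi$. Replace each complementary arc by the minor arc of radius 2 with the same endpoints. The resulting curve bounds a strictly convex set $C$, which is an intersection of discs of radius at most 2.

Let $S$ be the set of endpoints of these arcs. Each is a corner of $C$ and is isolated in $R$ from one side, so $(S,R)$ is admissible. Thus two sets with CHIP in $\mathbb R^3$ can fail linear regularity on all but length $\epsilon$ of $\operatorname{rbd}C$, and fail strong CHIP on a dense subset of $R$. Corollary 4.3 gives the corresponding cones in $\mathbb R^4$.

**Example 5.4.** Let
$$C:=\{(a,b)\in\mathbb R^2\times\mathbb R^2:\|a\|+\|(a,b)\|\le1\},$$
viewed in $\mathbb R^5$. This set is strictly convex. For $\|b\|=1$, we have $B(0,b)=\{(a,b):\|a\|\le1\}$. Hence the points of the circle $R:=\{(0,b):\|b\|=1\}$ are corners, and $\pi^{-1}(R)$ is a torus on which $\pi$ is a coordinate projection.

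Every analytic subset $S$ of the circle is the projection of a $G_\delta$ subset of the torus [6, Section 14]. By Theorem 5.1, $(S,R)$ is admissible. Therefore, even under CHIP, the set where strong CHIP fails need not be Borel.

## 6. Strong CHIP with an exact error bound

A closed convex cone $K$ is *nice* if $K^\ominus+\Phi^\perp$ is closed for every face $\Phi$ of $K$. It is *amenable* if $\{K,\operatorname{span}\Phi\}$ is boundedly linearly regular for every face $\Phi$; see [10].

Let $d\ge2$, and let $B$ be the closed unit ball of $\mathbb R^d$. Fix an error function $\varphi$, with $g$ as in (1). Fix also a nonempty closed nowhere dense subset $R$ of the unit sphere. Put $\psi:=0$ on $R\cup\{0\}$, and elsewhere on $B$ put
$$\psi(v):=g\big(\max\{1-\|v\|,\ d(v,R)^2/18\}\big)<+\infty.$$
For $s\ge0$, let $f(x,s):=\sup_{v\in B}\big(\langle v,x\rangle-s\psi(v)\big)$. In $\mathbb R^{d+2}$, consider
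$$\boxed{K:=\{(x,s,t):s\ge0,\ f(x,s)+\|(x,s)\|\le2t\},\qquad H:=\{(x,s,t):s=0\}.}$$
We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subseteq\mathbb R^{d+1}$.

**Theorem 6.1.**

(i) *$K$ is a pointed closed convex cone with nonempty interior, and $K\cap H$ is the Lorentz cone $L:=\{(x,0,t):\|x\|\le t\}$.*

(ii) *Every face of $K$ other than $\{0\}$, $L$, and $K$ is a ray.*

(iii) *$\{K,H\}$ has strong CHIP, and $K$ is nice.*

(iv) *Linear regularity of $\{K,H\}$ fails exactly on $\widehat R$, and $\varphi$ is exact at every nonzero point of $\widehat R$.*

*Proof.* (i): On the half-space $s\geq0$, the function $f$ is lower semicontinuous and sublinear. Moreover, $0\le f(x,s)\le\|x\|=f(x,0)$. The assertions follow.

(ii): Let $z=(w,t)$, with $w=(x,s)$, be a nonzero relative interior point of a face. If $f(w)+\|w\|<2t$, then $z\in\operatorname{int}K$ when $s>0$, and $z\in\operatorname{ri}L$ when $s=0$. The face is then $K$ or $L$.

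Otherwise $f(w)+\|w\|=2t$. Suppose $z=z_1+z_2$ with $z_i=(w_i,t_i)\in K$. Then equality holds throughout
$$2t\ge\sum_i\big(f(w_i)+\|w_i\|\big)\ge f(w)+\|w\|.$$
Equality in the Euclidean triangle inequality makes each $w_i$ a nonnegative multiple of $w$. Hence each $z_i$ is a nonnegative multiple of $z$, and the face is a ray.

For (iii) and (iv), Proposition 2.8 lets us work with the slice $K_1:=\{w:(w,1)\in K\}$ and the hyperplane $Y:=\mathbb R^d\times\{0\}$. Their intersection is $B$, which is its own polar in $Y$. Its only normal in the sense of Definition 2.5 at a unit vector $x$ is $x$ itself.

(iii): For a unit vector $x$ and $(y,s)\in K_1$,
$$2\langle x,y\rangle-s\psi(x)\le f(y,s)+\|(y,s)\|\le2.$$
Thus $(x,-\psi(x)/2)\in N_{K_1}(x,0)$, and
$$\lambda(x)\le1+\psi(x)<+\infty.\tag{4}$$
The cost is also finite on $Y^\perp$. Propositions 2.6 and 2.8 give strong CHIP.

In particular, $K^\ominus+L^\perp=L^\ominus$ is closed. If $\Phi$ is a ray, then $K^\ominus+\Phi^\perp$ is the preimage of a convex cone in $\mathbb R$ under a linear functional, so it is closed. The faces $\{0\}$ and $K$ are trivial. By (ii), $K$ is nice.

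(iv): The function $\psi$ is locally bounded on the complement of $R$ in the sphere. By (4) and Proposition 2.6(iii), $\{K_1,Y\}$ is linearly regular at every point of $B\setminus R$. It remains to prove exactness at a point $\bar x\in R$.

*Upper estimate.* Let $(y,s)\in K_1$ with $y\ne0$ and $0<s\le1$, and put $\delta:=\varphi(s)$. The vector $v:=(1-\delta)y/\|y\|$ satisfies $\psi(v)\le g(\delta)=\delta/s$. Since $\|y\|\le2$,
$$2\ge f(y,s)+\|y\|\ge(1-\delta)\|y\|-\delta+\|y\|\ge2\|y\|-3\delta.$$
Hence $d((y,s),B)\le s+\frac32\varphi(s)$. This also holds when $y=0$ or $s=0$. Projecting onto $K_1$, as in Claim 3 of Theorem 4.1, gives $\omega_{\bar x,r}(\epsilon)=O(\varphi(\epsilon))$.

*Lower estimate.* Fix $r>0$. The unit vectors within $r/2$ of $\bar x$ form a connected set that contains a point outside $R$. Therefore $d(\cdot,R)$ takes all sufficiently small positive values on this set. For every small $s>0$, we can thus choose a unit vector $y$ with $\|y-\bar x\|\le r/2$ such that
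$$\delta:=\varphi(s)=\rho^2/8,\qquad\text{where }\rho:=d(y,R).$$

Suppose $v\in B$ and $\langle v,y\rangle>1-\delta$. Then $v\neq0$, $1-\|v\|<\delta$, and $\|v-y\|^2<2\delta=\rho^2/4$. It follows that $v\notin R$ and $d(v,R)^2/18<\delta$. Hence $\psi(v)\ge g(\delta)=\delta/s$. For all other $v\in B$ we have $\langle v,y\rangle\le1-\delta$. Altogether, $f(y,s)\le1-\delta$.

For small $s$ we have $s\le\delta/2$, so
$$f(y,s)+\|(y,s)\|\le2-\delta+s\le2-\delta/2.$$
By homogeneity, $z:=(1+\delta/4)(y,s)$ belongs to $K_1$. For small $s$, it also satisfies
$$\|z-\bar x\|\le r,\qquad d(z,Y)\le2s,\qquad d(z,B)\ge\delta/4.$$
Therefore $\omega_{\bar x,r}(2s)\ge\varphi(s)/4\ge\varphi(2s)/8$ for all small $s$. □

**Remark 6.2.** For $d=2$, Theorem 6.1 gives nice cones in $\mathbb R^4$ that are not amenable. The set $R$ may have length arbitrarily close to $2\pi$, while Theorem 3.1 shows that it cannot contain an arc. Choosing $\varphi(t)$ proportional to $1/\log(1/t)$ near $0$ gives strong CHIP with no Hölder error bound at any point of $\widehat R$. By [3, Theorem 5.1], no pair of cones in $\mathbb R^3$ behaves in this way.
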